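\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\R}{\mathcal R}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\full}{\mathit{full}}
\newtheorem{myth}{Theorem}
\newtheorem{mylma}{Lemma}[section]
\newtheorem{mypro}{Proposition}
\newtheorem{myex}{Example}

\begin{document}

\title{Level Skipping Is Exponentially Harder than Level Cutting for Introspective Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liau's logics of belief fusion merge the beliefs of several agents along a reliability order, by either level cutting or level skipping. He reduced a cutting operator to linearly many distributed belief operators and left open whether skipping admits a counterpart of this reduction. We determine what the elimination of skipping costs. Without introspection, both logics have PSPACE-complete satisfiability problems. For introspective (KD45) agents, whose number is part of the input, level cutting is EXPTIME-complete and level skipping is 2EXPTIME-complete. The last lower bound holds at modal depth two. It uses only individual beliefs, one ranking of the agents, and the rankings obtained from it by deleting one agent. It follows, with no complexity-theoretic assumption, that no polynomial-time translation of skipping into cutting preserves satisfiability for introspective agents. The bound is sharp in three respects: the problem is in NP at depth one, and it is in EXPTIME if the number of agents is fixed or if every fusion order ranks all the agents. In the presence of distributed belief, 2EXPTIME-completeness for introspective agents extends to maximal consistent combination, drastic majority merging and cautious distributed belief.
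\end{abstract}

\section{Introduction}

A program that collects information from many sources has to decide what to do when they contradict each other. A simple policy is to rank the sources by reliability and consult them in that order. When a source conflicts with the information accepted so far, the program may stop, or it may pass over that source and continue. The second choice keeps more information and looks hardly more expensive.

Liau \cite{liau} called these policies \emph{level cutting} and \emph{level skipping}. Combining multi-source reasoning \cite{cho} with multi-agent epistemic logic \cite{fag}, he made each reliability order $O$ into a modal operator $[O]$ and completely axiomatized the two resulting logics, DBF$^c$ and DBF$^s$. These logics can describe beliefs about the fusion process, such as an agent's belief that the merged result would change if some source were left out.

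The analysis of cutting in \cite{liau} rests on its Proposition 1.1: after a case distinction with one case for each agent, $[O]$ is the distributed belief operator of an initial segment of $O$. Section 4 of that paper ends with the question whether skipping has a counterpart of this proposition. There is an evident one with exponentially many cases, and we show that this number cannot be reduced. However, this need not make reasoning harder. On the serial models of \cite{liau} both logics are PSPACE-complete, so each reduces to the other in polynomial time.

The situation changes when the agents are introspective. This is the usual assumption in the logic of belief, and it is the extension proposed in Section 5.2 of \cite{liau}. Our main result is that it separates the two strategies by a full exponential. In the following table each satisfiability problem is complete for the class shown, and the number of agents is not fixed.

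\begin{center}
\begin{tabular}{l|cc}
 & serial models & introspective models\\ \hline
level cutting & PSPACE & EXPTIME\\
level skipping & PSPACE & \textbf{2EXPTIME}\\ \hline
level cutting, modal depth two & NP & EXPTIME\\
level skipping, modal depth two & NP & \textbf{2EXPTIME}
\end{tabular}
\end{center}

Since EXPTIME $\neq$ 2EXPTIME, the separation is unconditional. For introspective agents there is no efficient elimination of skipping, even one that adds atoms and agents and preserves only satisfiability.

The reason is that one skipping operator can stand for exponentially many groups of agents, depending on the world. Introspection makes the belief state of such a group common to many worlds, so the group can serve as the address of a memory cell. The construction also needs orders that leave out one agent. We show that it cannot do without them: if all fusion orders rank all the agents, the complexity returns to EXPTIME.

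Section \ref{pre} recalls the two logics. Sections \ref{cut} and \ref{skip} treat cutting and skipping. Section \ref{rel} discusses earlier work, Section \ref{other} extends the main result to other fusion operators, and Section \ref{con} lists some remaining questions. All proofs are collected in the appendix.

\section{Logical Preliminary}\label{pre}

\subsection{The two fusion logics}

A \emph{group} is a nonempty finite set of agents. An \emph{order} $O=(i_1>\cdots>i_m)$ is a total order on a group $\delta(O)$, with the most reliable agent first. The well-formed formulas (wffs) of DBF$^s$ are built from atoms and $\bot$ by Boolean connectives and operators $[\Omega]$, where $\Omega$ is a nonempty finite set of orders. We write $[O]$ for $[\{O\}]$. An agent $i$ is identified with the order of length one, so the individual belief operators $[i]$ and the distributed belief operators $[G]$ of groups $G$ are special cases. The language of DBF$^c$ has only the operators $[G]$ and $[O]$. Implication is written $\supset$, and $\langle\Omega\rangle$ abbreviates $\neg[\Omega]\neg$.

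A \emph{serial model} is a tuple $(W,(\R_i)_i,V)$, where $V$ is a valuation and each $\R_i$ is a binary relation on $W$ with $\R_i(w)\neq\emptyset$ for all $w$. Put $\R_G(w)=\bigcap_{i\in G}\R_i(w)$, and call $G$ \emph{consistent at $w$} if this set is nonempty. The group $A(w,O)$ of agents \emph{accepted} at $w$ depends on the strategy.
\begin{itemize}
\item For cutting, $A(w,O)$ is the longest initial segment of $O$ that is consistent at $w$.
\item For skipping, $A(w,i)=\{i\}$. The group $A(w,O>i)$ is $A(w,O)\cup\{i\}$ if this is consistent at $w$, and is $A(w,O)$ otherwise.
\end{itemize}
Let $A(w,\Omega)=\bigcup_{O\in\Omega}A(w,O)$ and $\R_\Omega(w)=\R_{A(w,\Omega)}(w)$. Then
\[w\models[\Omega]\varphi\quad\text{iff}\quad u\models\varphi\text{ for all }u\in\R_\Omega(w).\]
This is the semantics of \cite{liau}, expressed through accepted groups as in the completeness proofs there.

A \emph{candidate} for $O$ is a nonempty initial segment of $O$ in the case of cutting, and a subset of $\delta(O)$ containing the first agent in the case of skipping. Each candidate $A$ has a set $\Conf(O,A)$ of \emph{conflict groups}. For cutting, its only member is $A$ together with the next agent of $O$, and it is empty if there is no next agent. For skipping, its members are the groups
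\[\{i\}\cup\{j\in A: j\text{ precedes }i\text{ in }O\},\qquad i\in\delta(O)\setminus A.\]

\subsection{Introspection and satisfiability}

A serial model is \emph{introspective}, or a KD45 model, if each $\R_i$ is transitive and Euclidean. Equivalently,
\begin{equation}\label{intro}
v\in\R_i(u)\quad\text{implies}\quad\R_i(v)=\R_i(u).
\end{equation}
These are the frame conditions for $[i]\varphi\supset[i][i]\varphi$ and $\neg[i]\varphi\supset[i]\neg[i]\varphi$. \emph{Introspective satisfiability} is the problem of deciding whether a wff holds at some world of such a model.

Unless stated otherwise, an input wff may use any number of agents. Groups and orders are written out in full, and the length $|\varphi|$ counts every occurrence of an agent. The \emph{modal depth} is the maximal nesting of operators. Hardness refers to polynomial-time many-one reductions.

The following proposition is proved by standard methods and serves as our baseline.

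\begin{mypro}\label{base}
The following hold for each of {\rm DBF}$^c$ and {\rm DBF}$^s$.
\begin{enumerate}
\item Satisfiability in serial models is {\rm PSPACE}-complete, and it is {\rm NP}-complete under any fixed bound on the modal depth. A satisfiable wff $\varphi$ of depth two has a serial model with $O(|\varphi|^2)$ worlds.
\item Introspective satisfiability is {\rm NP}-complete for wffs of depth at most one.
\end{enumerate}
\end{mypro}

\section{The Cost of Level Cutting}\label{cut}

For an introspective agent $0$, the operator $[0]$ is a universal modality on the belief state $\R_0(w)$. A fusion operator that ranks $0$ first never leads out of this set. Adding a universal modality typically raises the complexity of a modal logic to EXPTIME \cite{hem}, and this is what happens to cutting.

\begin{myth}\label{thcut}
Introspective satisfiability for {\rm DBF}$^c$ is {\rm EXPTIME}-complete. Hardness holds for three agents and modal depth two.
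\end{myth}

The upper bound is where Liau's Proposition 1.1 is useful. The only groups that matter are single agents, the groups written in the wff, and the initial segments of its orders. There are linearly many of these, so the relevant information about a world has polynomial size.

\section{The Cost of Level Skipping}\label{skip}

We begin with the literal form of Liau's question. Say that a wff of DBF$^c$ \emph{mentions} a group $G$ if it contains $[G]$, or contains an operator $[O]$ such that $G$ is an initial segment of $O$.

\begin{mypro}\label{cases}
\begin{enumerate}
\item Under skipping, for every order $O$ and candidate $A$, the wff
\[\Big(\neg[A]\bot\wedge\bigwedge_{K\in\Conf(O,A)}[K]\bot\Big)\supset([O]\varphi\equiv[A]\varphi)\]
is valid in serial models. At each world, exactly one candidate makes the antecedent true.
\item Let $\psi$ be a {\rm DBF}$^c$ wff that is equivalent, in introspective models, to the {\rm DBF}$^s$ wff $[1>\cdots>n]p$. Then $\psi$ mentions all $2^{n-1}$ subsets of $\{1,\ldots,n\}$ that contain $1$. In particular, $|\psi|\geq2^{n-1}$.
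\end{enumerate}
\end{mypro}

This concerns equivalent wffs only. By Proposition \ref{base}, a decision procedure for serial models can avoid the exponential cost. Our main theorem shows that a procedure for introspective models cannot. Write $O-i$ for the order $O$ with agent $i$ deleted.

\begin{myth}\label{main}
Introspective satisfiability for {\rm DBF}$^s$ is {\rm 2EXPTIME}-complete. Hardness holds for wffs of modal depth two whose operators all have the form $[i]$, $[O]$ or $[O-i]$, for a single order $O$ on the agents of the wff.
\end{myth}

The hard wffs contain no distributed belief operator of two or more agents, and their orders never disagree about which of two agents is more reliable. An example shows the mechanism.

\begin{myex}
{\rm Let $O=(0>1>\cdots>n)$. Take as worlds the subsets of $\{1,\ldots,n\}$ and one further world $*$. Agent $0$ always considers exactly the subsets possible. For $i\geq1$, let $\R_i(u)$ consist of the subsets containing $i$ if $u$ is such a subset, and let $\R_i(u)=\{*\}$ otherwise. This model is introspective.

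At a subset $u$, the agents $i\geq1$ outside $u$ conflict with $0$. Cutting stops at the first of them, so it produces only $n+1$ different groups. Skipping accepts exactly $\{0\}\cup u$, so $\R_O(u)$ consists of the supersets of $u$, and $\R_{O-i}(u)$ of the supersets of $u\setminus\{i\}$. Thus $[O]$ moves up in the lattice of subsets, and $[O-i]$ can move one step down. The proof of Theorem \ref{main} writes a tape of exponential length on such a lattice, and glues the lattices of successive configurations together. $\Box$}
\end{myex}

Two unconditional lower bounds follow.

\begin{myth}\label{cons}
\begin{enumerate}
\item No function computable in time $2^{\ell^{o(1)}}$ on inputs of length $\ell$ reduces introspective satisfiability of {\rm DBF}$^s$ wffs of depth two to a problem in {\rm EXPTIME}. In particular, none reduces it to introspective satisfiability for {\rm DBF}$^c$.
\item For every $m\geq2$ there is a {\rm DBF}$^s$ wff of depth two, and of length polynomial in $m$, that has an introspective model but none with fewer than $2^{2^{m-1}}$ worlds.
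\end{enumerate}
\end{myth}

The wffs in the second part have serial models of quadratic size, by Proposition \ref{base}. That proposition also shows that the depth in Theorem \ref{main} cannot be lowered. Its other two features, the growing number of agents and the deletion of one agent, are needed as well. Call a wff \emph{fully ranked} if each of its orders of length at least two ranks all the agents that occur in the wff. Such a wff may use any number of different rankings, and distributed belief operators for any groups.

\begin{myth}\label{sharp}
Introspective satisfiability for {\rm DBF}$^s$ is {\rm EXPTIME}-complete under either of the following restrictions:
\begin{enumerate}
\item the number of agents is bounded by a fixed $n\geq3$;
\item the wff is fully ranked.
\end{enumerate}
\end{myth}

The second part does not come from a shortage of groups, since the order in Example 1 ranks everyone and still yields $2^n$ of them. Instead, the proof shows that only quadratically many groups need to be remembered at any one world, although these groups change from world to world.

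\section{Related Works}\label{rel}

\subsection{Base revision}

Without nested beliefs, cutting and skipping correspond to cut base revision and linear base revision. Nebel \cite{nebel} shows that propositional inference is complete for $\mathrm P^{\mathrm{NP}[O(\log n)]}$ in the first case and for $\mathrm P^{\mathrm{NP}}$ in the second. This is the closest earlier comparison of the two strategies that we know. There the bases are given, and the two classes are not known to differ. Here the belief states are only constrained by a wff, and the difference is provable.

\subsection{Logics of distributed belief}

Halpern and Moses \cite{hm} show that multi-agent KD45 is PSPACE-complete and becomes EXPTIME-complete with common belief. By Theorem \ref{cons}, even common belief is therefore too weak to simulate skipping efficiently. The distributed knowledge operator of \cite{hm} is that of the set of all agents, so its treatment there does not conflict with Theorem \ref{thcut}. Distributed belief of subgroups of KD45 agents is studied in \cite{aw}.

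Several later logics address conflicts between agents. Herzig et al.\ \cite{her} consider a consistency-preserving distributed belief defined from belief bases. Lorini and Rozplokhas \cite{lr} prove PSPACE-completeness for a graded distributed belief in a belief base semantics. Lindqvist, Vel\'azquez-Quesada and {\AA}gotnes \cite{lva} introduce cautious distributed belief, which we take up in Section \ref{other}. We know of no earlier doubly exponential lower bound for these logics or for Liau's.

\subsection{Guarded logic and simplicial models}

Our lower bound borrows an idea from Gr\"adel's proof that the guarded fragment is 2EXPTIME-hard \cite{gra}: a tape cell is addressed by a tuple drawn from a small set of elements. A propositional modal language has no variables from which to form tuples, and the work here is to obtain them from skipping and introspection. Our intended models are sets of faces of colored simplicial complexes. Such complexes, with absent agents, are familiar epistemic models \cite{dk,gklr}, and distributed knowledge of a group that varies with the world is considered in that setting in \cite{yang}. The upper bounds use Pratt's elimination of types \cite{pratt} and the usual tree construction for distributed knowledge \cite{fag}.

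\section{Extension to Other Fusion Operators}\label{other}

Section 6 of \cite{liau} adds less cautious operators to the language. Our lower bound applies to some of these too. Consider operators $[j;B]$ that merge the beliefs of a set $B$ of agents under an integrity constraint held by an agent $j\notin B$. A \emph{fusion rule} interprets $[j;B]$ at $w$ as truth throughout some set $\R_{j;B}(w)$. Let
\[B_w=\{i\in B:\{i,j\}\text{ is consistent at }w\}.\]
Call the rule \emph{filtering} if $\R_{j;B}(w)=\R_{B_w\cup\{j\}}(w)$ whenever $B_w\cup\{j\}$ is consistent at $w$. In words, sources that contradict the constraint are ignored, provided that no other conflict is present. Skipping with $j$ ranked first is filtering, and cutting is not. Here are two further filtering rules.
\begin{itemize}
\item \emph{Maximal consistent combination} \cite{bar} takes the union of the sets $\R_{H\cup\{j\}}(w)$ over the inclusion-maximal $H\subseteq B$ such that $H\cup\{j\}$ is consistent at $w$. This is the operator $[Q]$ of \cite[Section 6.1]{liau}, taken as a primitive symbol.
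\item \emph{Drastic majority merging} \cite{kp} does the same with the sets $H$ of maximum size.
\end{itemize}
The \emph{cautious distributed belief} $D^\forall_G\varphi$ of \cite{lva} has no distinguished agent. It holds at $w$ if $[H]\varphi$ holds at $w$ for every maximal subgroup $H$ of $G$ that is consistent there.

\begin{myth}\label{ext}
Consider the language with the operators $[G]$ for all groups $G$, over introspective models.
\begin{enumerate}
\item Adding the operators of any filtering rule makes satisfiability {\rm 2EXPTIME}-hard, already at modal depth two.
\item Adding maximal consistent combination, drastic majority merging or cautious distributed belief makes it {\rm 2EXPTIME}-complete, both at depth two and at unbounded depth.
\end{enumerate}
\end{myth}

\section{Conclusions and Further Research}\label{con}

The reduction of cutting to distributed belief has a counterpart for skipping, but only an exponential one. On serial models a decision procedure can avoid this cost. On introspective models it cannot, as soon as an agent may hold beliefs about the result of leaving out one source.

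Several questions remain. Our hard wffs use linearly many orders, and we have not determined the complexity when the number of orders is fixed. We have also not treated positive and negative introspection separately. Finally, merging by the Dalal distance is not filtering, since a source that contradicts the constraint still influences the result. Theorem \ref{ext} therefore says nothing about it.

\appendix
\section{Proofs of the Propositions and Theorems}

\subsection{Proof of Propositions \ref{base} and \ref{cases}}

\begin{mylma}\label{cert}
For either strategy, a candidate $A$ for $O$ equals $A(w,O)$ iff $A$ is consistent at $w$ and every member of $\Conf(O,A)$ is inconsistent at $w$.
\end{mylma}
{\bf Proof}: Only the ``if'' direction for skipping is not immediate. Suppose that $A$ and $A(w,O)$ agree on the agents preceding $i$. If $i\in A$, then $i$ and the accepted agents preceding it form a subset of the consistent group $A$, so $i$ is accepted. If $i\notin A$, they form a conflict group, so $i$ is skipped. The claim follows by induction along $O$. $\Box$

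\paragraph{Proposition \ref{base}.1.}
The following nondeterministic procedure tests a set $\Gamma$ of wffs, initially $\{\varphi\}$. If $\Gamma$ is propositional, guess a satisfying valuation; a single reflexive world is then a model. Otherwise, guess truth values for the atoms and the outermost modal subformulas that make $\Gamma$ true. Guess also a candidate $A_O$ for each order in the outermost operators, and put $A_\Omega=\bigcup_{O\in\Omega}A_O$. Form two lists.
\begin{itemize}
\item The \emph{positive} pairs are $(A_\Omega,\psi)$ for each $[\Omega]\psi$ guessed true, and $(K,\bot)$ for each $K\in\Conf(O,A_O)$.
\item The \emph{negative} pairs are $(A_\Omega,\psi)$ for each $[\Omega]\psi$ guessed false, all $(A_O,\bot)$, and $(\{i\},\bot)$ for each agent $i$ of $\varphi$.
\end{itemize}
For each negative pair $(H,\psi)$, recursively test
\[\{\neg\psi\}\cup\{\chi:(K,\chi)\text{ is positive and }K\subseteq H\}.\]

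If $\Gamma$ holds at some world, the guesses that are correct there lead to satisfiable sets. Conversely, suppose that all the sets tested are satisfiable, and take disjoint pointed models of them. Add a world $w$ with the guessed valuation, and let $\R_i(w)$ consist of the points for the negative pairs $(H,\psi)$ with $i\in H$. The model is serial. At $w$, the wff $[K]\chi$ is true for every positive pair $(K,\chi)$, and $[H]\psi$ is false for every negative pair $(H,\psi)$. Lemma \ref{cert} gives $A_O=A(w,O)$, so $\Gamma$ holds at $w$.

Each call makes $O(|\varphi|)$ calls of smaller modal depth. This gives the upper bounds and the model size. NP-hardness is inherited from propositional logic. PSPACE-hardness follows from Ladner's theorem that all logics between K and S4, including KD, are PSPACE-hard \cite{lad}.

\paragraph{Proposition \ref{base}.2.}
Suppose that a wff of depth at most one holds at $w$ in a serial model. It still holds there if every $\R_i(u)$ is replaced by $\R_i(w)$, and the new model is introspective. Now apply the first part.

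\paragraph{Proposition \ref{cases}.}
The first part is Lemma \ref{cert}. For the second, fix $G\subseteq\{1,\ldots,n\}$ with $1\in G$. Let $M$ have the worlds $(S,\epsilon)$, for $S\subseteq G$ and $\epsilon\in\{0,1\}$, and a world $*$. The atom $p$ holds exactly at the worlds $(S,1)$, and other atoms hold nowhere. For every world $u$, put $\R_i(u)=\{(S,\epsilon):i\in S\}$ if $i\in G$, and $\R_i(u)=\{*\}$ otherwise. Obtain $M'$ by deleting $(G,0)$. Both models are introspective, and in both, skipping along $1>\cdots>n$ accepts exactly $G$. Hence $[1>\cdots>n]p$ is false throughout $M$ and true throughout $M'$.

The two models have the same consistent groups, so cutting accepts the same segments in both. For a group $H\neq G$, the same truth values of $p$ occur in $\R_H(u)$ in both models. Indeed, both values occur if $H\subsetneq G$, and otherwise $\R_H(u)$ is the same subset of $\{*\}$. By induction, the truth value of a DBF$^c$ wff that does not mention $G$ depends only on the value of $p$ at the world, and not on the model. So $\psi$ mentions $G$. Finally, $\psi$ mentions at most $|\psi|$ groups. $\Box$

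\subsection{Upper bounds in Theorems \ref{thcut}, \ref{main} and \ref{sharp}}\label{upper}

Fix a strategy and a wff $\varphi$. Only the agents of $\varphi$ are considered. Let $\Sub$ consist of $\bot$ and the subformulas of $\varphi$. A \emph{type} is a tuple $(\Gamma,T,F,b)$, where $\Gamma\subseteq\Sub$, $T$ is a set of agents, $F$ is a family of groups containing all singletons, and $b:F\to2^{\Sub}$. It must satisfy four conditions.
\begin{description}
\item[T1] $\Gamma$ respects the Boolean connectives, and $\bot\notin\Gamma$.
\item[T2] $\bot\notin b(\{i\})$ for every agent $i$.
\item[T3] $b(H)\subseteq\Gamma$ whenever $H\in F$ and $H\subseteq T$.
\item[T4] Candidates $A_O\in F$ can be chosen for the orders $O$ in $\varphi$ so that the following hold. First, $\bot\notin b(A_O)$. Second, each $K\in\Conf(O,A_O)$ lies in $F$ and has $\bot\in b(K)$. Third, for each $[\Omega]\psi\in\Sub$, the group $A_\Omega=\bigcup_{O\in\Omega}A_O$ lies in $F$, and $[\Omega]\psi\in\Gamma$ iff $\psi\in b(A_\Omega)$.
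\end{description}
The \emph{width} of the type is $|F|$. A \emph{demand} of the type is a pair $(H,\psi)$ with $H\in F$ and $\psi\in\Sub\setminus b(H)$. A type $(\Gamma',T',F',b')$ is a \emph{witness} for this demand if $H\subseteq T'$, $\psi\notin\Gamma'$, the families $F$ and $F'$ contain the same subsets of $H$, and $b$ and $b'$ agree on these subsets. A set of types is \emph{saturated} if it contains a witness for every demand of each of its members.

\begin{mylma}\label{tree}
If a saturated set contains a type with $\varphi\in\Gamma$, then $\varphi$ has an introspective model.
\end{mylma}
{\bf Proof}: Build a tree whose nodes $u$ carry types $(\Gamma_u,T_u,F_u,b_u)$ from the set, with the given type at the root. For each demand $(H,\psi)$ of a node, add a child carrying a witness, and label the edge by $H$. Write $u\sim_i v$ if all labels on the undirected path between $u$ and $v$ contain $i$. This is an equivalence relation. Put
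\[\R_i(u)=\{v:v\sim_i u\text{ and }i\in T_v\},\]
and let an atom hold at $u$ iff it is in $\Gamma_u$. Condition (\ref{intro}) is immediate. The model is serial because $(\{i\},\bot)$ is always a demand, by T2.

We claim that for $H\in F_u$ and $\psi\in\Sub$,
\begin{equation}\label{box}
\psi\in b_u(H)\quad\text{iff}\quad\psi\in\Gamma_v\text{ for all }v\in\R_H(u).
\end{equation}
Let $v\in\R_H(u)$. Every label on the path from $u$ to $v$ includes $H$, so $H\in F_v$ and $b_v(H)=b_u(H)$. Since $H\subseteq T_v$, condition T3 gives $b_u(H)\subseteq\Gamma_v$. Conversely, if $\psi\notin b_u(H)$, the child $v$ for the demand $(H,\psi)$ lies in $\R_H(u)$ and has $\psi\notin\Gamma_v$.

Taking $\psi=\bot$ in (\ref{box}) shows that $H\in F_u$ is consistent at $u$ iff $\bot\notin b_u(H)$. By Lemma \ref{cert}, the candidates in T4 are the groups $A(u,O)$. Induction on $\psi\in\Sub$, using T1, T4 and (\ref{box}), now gives $u\models\psi$ iff $\psi\in\Gamma_u$. $\Box$

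\medskip
For the converse, consider an introspective model. Let $D(u)$ consist of the singletons, the groups $A(u,\Omega)$ for the operators of $\varphi$, and, for each order $O$ in $\varphi$, the group $A(u,O)$ and its conflict groups. Then $|D(u)|\leq3|\varphi|$. A \emph{tracking of width $k$} is a set $P$ of pairs $(u,F)$, where $F\supseteq D(u)$ is a family of at most $k$ groups, such that:
\begin{itemize}
\item every world occurs in some pair;
\item if $(u,F)\in P$, $H\in F$ and $v\in\R_H(u)$, then there is $(v,F')\in P$ such that $F$ and $F'$ contain the same subsets of $H$.
\end{itemize}

\begin{mylma}\label{track}
If $\varphi$ holds somewhere in an introspective model with a tracking of width $k$, then some saturated set of types of width at most $k$ contains a type with $\varphi\in\Gamma$.
\end{mylma}
{\bf Proof}: For $(u,F)\in P$, let $\Gamma$ be the set of members of $\Sub$ true at $u$, let $T=\{i:u\in\R_i(u)\}$, and let $b(H)=\{\psi\in\Sub:u\models[H]\psi\}$. This is a type, since $D(u)\subseteq F$. Given a demand $(H,\psi)$, choose $v\in\R_H(u)$ where $\psi$ fails, and then $(v,F')$ as in the definition of a tracking. By (\ref{intro}), $v\in\R_i(v)=\R_i(u)$ for all $i\in H$. Hence the type of $(v,F')$ is a witness. $\Box$

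\medskip
There are $2^{O(k|\varphi|)}$ types of width at most $k$. Repeatedly deleting those with an unwitnessed demand yields the largest saturated set of them, in time $2^{O(k|\varphi|)}$. By the two lemmas, this decides the satisfiability of $\varphi$, provided that every introspective model has a tracking of width $k$. It remains to find $k$ in each case.

\paragraph{Cutting.}
Pair every world with the same family, consisting of the singletons, the groups written in $\varphi$, and the nonempty initial segments of its orders. Here $k=O(|\varphi|)$, so the problem is in EXPTIME.

\paragraph{Skipping.}
Pair every world with the family of all groups. For $n$ agents, $k<2^n$. So the problem is in 2EXPTIME, and it is in EXPTIME when $n$ is bounded.

\paragraph{Skipping, for fully ranked wffs.}
Let $\mathcal G$ consist of the singletons and the groups $G$ such that $[G]$ occurs in $\varphi$. Let $P$ consist of all pairs $(u,F)$ such that $D(u)\subseteq F$ and $F$ can be written as $\mathcal G\cup\bigcup_iF_i$. Here $i$ ranges over the agents, and $F_i$ has at most $3|\varphi|$ members, each containing $i$. Thus $|F|=O(|\varphi|^2)$. Every world $u$ occurs in a pair: take $F_i=\{K\in D(u):i\in K\}$.

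Let $(u,F)\in P$, $H\in F$ and $v\in\R_H(u)$. Define $F'=\mathcal G\cup\bigcup_iF'_i$, where
\[F'_i=\begin{cases}F_i&\text{if }i\in H,\\ \{K\in D(v):i\in K\}&\text{if }i\notin H.\end{cases}\]
For $i\notin H$, no member of $F_i$ or $F_i'$ is a subset of $H$. Hence $F$ and $F'$ contain the same subsets of $H$, and in particular $H\in F'$.

We must check that $D(v)\subseteq F'$. Let $K\in D(v)\setminus\mathcal G$. If $K\not\subseteq H$, then $K\in F'_i$ for any $i\in K\setminus H$. Suppose that $K\subseteq H$. By (\ref{intro}), $H$ is consistent at $v$, so $K$ is not a conflict group. Since $K\notin\mathcal G$, it follows that $K\supseteq A(v,O)$ for some order $O$ in $\varphi$ of length at least two. This order ranks every $i\in H$. The agents accepted before $i$ lie in $K$, so together with $i$ they form a subset of the consistent group $H$. Therefore $i$ is accepted. This gives $H\subseteq A(v,O)\subseteq K\subseteq H$, and so $K=H\in F'$.

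Thus $P$ is a tracking of width $O(|\varphi|^2)$, and the problem is in EXPTIME. $\Box$

\subsection{Lower bounds in Theorems \ref{thcut} and \ref{sharp}}\label{games}

A \emph{game} consists of a finite alphabet $\Delta$ with a blank symbol, a set of \emph{bad} symbols, and two maps $f_0,f_1:\Delta^3\to\Delta$. A \emph{configuration} of length $\ell$ is a map $z:\mathbb Z/\ell\mathbb Z\to\Delta$. The move $d\in\{0,1\}$ turns $z$ into the configuration $z^d$ with
\[z^d(a)=f_d\big(z(a-1),z(a),z(a+1)\big).\]
Players $0$ and $1$ move alternately forever, and player $0$ begins. Player $0$ wins if no configuration of the play contains a bad symbol.

Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME \cite{cks}. We may assume that an alternating machine has one tape, halts on all paths, starts in an existential state, alternates at every step, and has two possibly equal choices at each step. Record the state in the scanned cell, let halting configurations repeat, and declare the symbols with a rejecting state bad. This gives the following standard facts.
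\begin{enumerate}
\item[(a)] For some fixed game, it is EXPTIME-hard to decide whether player $0$ wins from a given configuration $z_0$.
\item[(b)] For some fixed game, the following is 2EXPTIME-hard. Given $m\geq1$ in unary and a word $y$ with $|y|\leq2^m$, decide whether player $0$ wins from the configuration $z_0$ obtained by padding $y$ with blanks to length $2^m$.
\end{enumerate}
A winning strategy gives an infinite \emph{strategy tree}. Each node $\nu$ carries a configuration $z_\nu$ without bad symbols, and the root carries $z_0$. A node of even depth has one child, and a node of odd depth has one child for each move. If the edge from $\nu$ to its child $\nu'$ has move $d$, then $z_{\nu'}=z_\nu^d$. We write $\beta(\nu)$ for the depth of $\nu$ modulo two.

To reduce from (a), take agents $0,1,2$ and the orders $O_0=(0>1>2)$ and $O_1=(0>2>1)$. Use atoms $t_0,t_1,s_0,s_1$ and $p_{a,\gamma}$. Let $\eta$ be the conjunction of $\neg p_{a,\gamma}$, for all $a$ and all bad $\gamma$, with all instances of
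\begin{gather*}
t_0\supset\langle O_0\rangle(t_1\wedge(s_0\vee s_1)),\qquad t_1\supset\langle O_1\rangle(t_0\wedge s_d),\\
t_\beta\wedge p_{a-1,\gamma}\wedge p_{a,\gamma'}\wedge p_{a+1,\gamma''}\supset[O_\beta](s_d\supset p_{a,f_d(\gamma,\gamma',\gamma'')}).
\end{gather*}
Consider the wff $[0]\eta\wedge\langle0\rangle(t_0\wedge\bigwedge_ap_{a,z_0(a)})$. It is fully ranked and has depth two.

Suppose that it holds at $w$ in an introspective model. Under either strategy, neither order leads out of $\R_0(w)$, where $\eta$ holds. So player $0$ can maintain the following invariant: if the configuration is $z$ and player $\beta$ is to move, then some world of $\R_0(w)$ satisfies $t_\beta\wedge\bigwedge_ap_{a,z(a)}$. No bad symbol can then occur.

Conversely, take the nodes of a strategy tree as worlds, and let $\R_0$ be universal. At a node $\nu$ of even depth, let $\R_1(\nu)$ be the set of its children, and let $\R_2(\nu)$ consist of $\nu$ and its siblings. At odd depth, exchange the roles of $1$ and $2$. This model is introspective. Since $\R_1(\nu)\cap\R_2(\nu)=\emptyset$, under either strategy $[O_{\beta(\nu)}]$ ranges at $\nu$ over the children of $\nu$. Let the atoms true at $\nu$ be $t_{\beta(\nu)}$, all $p_{a,z_\nu(a)}$, and $s_d$ if $\nu$ was reached by move $d$. Then the wff holds. $\Box$

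\subsection{Lower bound in Theorem \ref{main}}\label{lower}

We reduce from problem (b) of Section \ref{games}.

\paragraph{Agents and atoms.}
The agents are $0$ and the members of $N=N_0\cup N_1$, where
\[N_\beta=\{(\beta,k,\epsilon):1\leq k\leq m,\ \epsilon\in\{0,1\}\}\]
is called \emph{bank} $\beta$. For an address $a\in\mathbb Z/2^m\mathbb Z$ with binary digits $a_1,\ldots,a_m$, put
\[N_\beta[a]=\{(\beta,k,a_k):1\leq k\leq m\}.\]
Fix an order $O$ on $\{0\}\cup N$ with $0$ first. Write $\Box$ for $[O]$ and $\Box_i$ for $[O-i]$, where $i\in N$. Their duals are $\Diamond$ and $\Diamond_i$.

We use an atom $c$ and atoms $e_i$ for $i\in N$. For a world $u$, put $E(u)=\{i\in N:u\models e_i\}$. The \emph{control atoms} are $s_*$ and $s_{\beta,d}$, for $\beta,d\in\{0,1\}$. The \emph{data atoms of bank $\beta$} are $p^\beta_\gamma$ and $q^\beta_{j,\gamma}$, for $\gamma\in\Delta$ and $j\in\{-1,0,1\}$. The atoms $p$ will give the content of a cell, and the atoms $q$ the three symbols from which it was computed.

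To count $E(u)$, list $N$ as $i_1,\ldots,i_{4m}$. For $1\leq k\leq4m$ and $0\leq r\leq4m$, take an atom $h_{k,r}$ with the defining wff
\[h_{k,r}\equiv(h_{k-1,r}\wedge\neg e_{i_k})\vee(h_{k-1,r-1}\wedge e_{i_k}).\]
Here $h_{0,0}$ stands for $\top$, and the other terms with $k=0$ or $r=-1$ stand for $\bot$. Put $h_r=h_{4m,r}$. Where the defining wffs hold, $h_r$ says that $|E(u)|=r$.

The following conditions on $E=E(u)$ are expressed by propositional wffs in the $e_i$ that can be constructed in polynomial time.
\begin{center}
\begin{tabular}{ll}
$\full$: & $E=N$;\\
$\mathit{bank}_\beta$: & $E=N_\beta$;\\
$\mathit{init}_\gamma$: & $E=N_0[a]$ for some $a$ with $z_0(a)=\gamma$;\\
$\mathit{near}_{\beta,j}$: & $E=N_\beta[a+j]\cup N_{1-\beta}[a]$ for some $a$.
\end{tabular}
\end{center}
For $\mathit{init}_\gamma$, only the first $|y|$ addresses need to be listed. For $\mathit{near}_{\beta,j}$, where $j\in\{-1,0,1\}$, use the usual wffs for equality and increment of binary numbers.

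\paragraph{The wff.}
Let $\theta$ be the conjunction of all instances of the following schemes, with $i\in N$ and $0\leq r\leq4m$ (and $r\geq1$ in M3 and M4). The first six set up the memory.
\begin{description}
\item[M1] $c$, and the defining wffs of the $h_{k,r}$.
\item[M2] $e_i\supset[i]e_i$ and $\neg e_i\supset[i]\neg c$.
\item[M3] $e_i\wedge h_r\supset\Diamond_i(h_{r-1}\wedge\neg e_i)$.
\item[M4] $e_i\wedge h_r\wedge l\supset\Box_i(h_{r-1}\supset l)$. Here $l$ is a control atom, a data atom of the bank not containing $i$, or the negation of such a data atom.
\item[M5] $h_r\wedge l\supset\Box(h_r\supset l)$, where $l$ is a control atom or a data atom.
\item[M6] $\full\supset\Box\full$.
\end{description}
The other five describe the play.
\begin{description}
\item[P1] $\mathit{bank}_0\supset\Diamond(\full\wedge(s_{0,0}\vee s_{0,1}))$ and $\mathit{bank}_1\supset\Diamond(\full\wedge s_{1,d})$.
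\item[P2] $s_*\wedge\mathit{init}_\gamma\supset p^0_\gamma$.
\item[P3] $s_{\beta,d}\wedge\mathit{near}_{\beta,j}\wedge p^\beta_\gamma\supset q^{1-\beta}_{j,\gamma}$.
\item[P4] $s_{\beta,d}\wedge q^{1-\beta}_{-1,\gamma}\wedge q^{1-\beta}_{0,\gamma'}\wedge q^{1-\beta}_{1,\gamma''}\supset p^{1-\beta}_{f_d(\gamma,\gamma',\gamma'')}$.
\item[P5] $\neg p^\beta_\gamma$ for bad $\gamma$, and $\neg(p^\beta_\gamma\wedge p^\beta_{\gamma'})$ for $\gamma\neq\gamma'$.
\end{description}
Put
\[\varphi_{m,y}=[0]\theta\wedge\langle0\rangle(\full\wedge s_*).\]
This wff can be constructed in polynomial time, has depth two, and uses only the operators allowed in Theorem \ref{main}. We show that it has an introspective model iff player $0$ wins from $z_0$.

\paragraph{From a model to a strategy.}
Let $\varphi_{m,y}$ hold at $w$ in an introspective model, and put $C=\R_0(w)$. Every $u\in C$ satisfies $\theta$ and has $\R_0(u)=C$. Call $u\in C$ \emph{regular} if $u\in\R_i(u)$ for all $i\in E(u)$. The \emph{signature} $\sigma(u)$ of a regular world is the function $i\mapsto\R_i(u)$ with domain $E(u)$. We write $\sigma(u)|B$ for its restriction to $E(u)\cap B$. Equality of such functions includes equality of their domains.

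\begin{mylma}\label{step}
Let $u$ be regular, let $O'$ be $O$ or some $O-i$ with $i\in N$, and let $B=E(u)\cap\delta(O')$. Then $\R_{O'}(u)=\R_{B\cup\{0\}}(u)$. Every $v$ in this set lies in $C$, and satisfies $B\subseteq E(v)$ and $v\in\R_j(v)=\R_j(u)$ for all $j\in B$.
\end{mylma}
{\bf Proof}: Agent $0$ is accepted first. If $j\in N\setminus E(u)$, then $\R_j(u)\cap C=\emptyset$ by M1 and M2, so $j$ is not accepted. The group $B\cup\{0\}$ is consistent at $u$, as $u$ itself shows, so all its members are accepted. The last assertion follows from M2 and (\ref{intro}). $\Box$

\begin{mylma}\label{face}
Let $u$ be regular and $B\subseteq E(u)$. There is a regular $v$ with $\sigma(v)=\sigma(u)|B$ that satisfies all control atoms true at $u$. If $E(u)\setminus B$ is disjoint from $N_\beta$, then $v$ can be chosen to agree with $u$ on the data atoms of bank $\beta$ as well.
\end{mylma}
{\bf Proof}: By induction it suffices to treat $B=E(u)\setminus\{i\}$ with $i\in E(u)$. By M3 there is $v\in\R_{O-i}(u)$ with $|E(v)|=|B|$. By Lemma \ref{step}, $E(v)=B$, the world $v$ is regular, and $\sigma(v)=\sigma(u)|B$. The assertions about atoms follow from M4. $\Box$

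\begin{mylma}\label{memory}
Regular worlds $u,v$ with $\sigma(u)|N_\beta=\sigma(v)|N_\beta$ agree on the data atoms of bank $\beta$.
\end{mylma}
{\bf Proof}: By Lemma \ref{face} we may assume that $E(u),E(v)\subseteq N_\beta$, so that $\sigma(u)=\sigma(v)$. Then $v\in C$, and $v\in\R_i(v)=\R_i(u)$ for all $i\in E(u)$. Lemma \ref{step} gives $v\in\R_O(u)$, and by symmetry $u\in\R_O(v)$. Since $|E(u)|=|E(v)|$, we can apply M5 in both directions. $\Box$

\begin{mylma}\label{fill}
Let $v\in C$ satisfy $\full$. There is a regular $v'$ that satisfies $\full$ and all control atoms true at $v$, and has $\R_i(v')=\R_i(v)$ for all $i\in N$.
\end{mylma}
{\bf Proof}: Suppose that $O$ skips some $i\in N$ at $v$. Deleting a skipped agent does not affect the later decisions, so $\R_O(v)=\R_{O-i}(v)$. But $e_i$ holds throughout the first set by M6, and fails somewhere in the second by M3. Hence all agents are accepted, and $\R_O(v)=\R_{N\cup\{0\}}(v)\neq\emptyset$. Any $v'$ in this set is as required, by (\ref{intro}), M6 and M5. $\Box$

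\medskip
Say that a regular world $u$ with $N_\beta\subseteq E(u)$ \emph{stores $z$ in bank $\beta$} if, for each address $a$, the atom $p^\beta_{z(a)}$ holds at all regular $v$ with
\[\sigma(v)|N_\beta=\sigma(u)|N_\beta[a].\]
Such worlds $v$ exist by Lemma \ref{face}, and by Lemma \ref{memory} it is enough to check one of them for each $a$. Whether $u$ stores $z$ in bank $\beta$ depends only on $\sigma(u)|N_\beta$. By P5, a stored configuration has no bad symbol, and a world stores at most one configuration in each bank.

The second conjunct of $\varphi_{m,y}$ and Lemma \ref{fill} give a regular world satisfying $\full\wedge s_*$. By Lemma \ref{face} with $B=N_0[a]$, and by P2, it stores $z_0$ in bank $0$.

Now suppose that $u$ stores $z$ in bank $\beta$. We claim that $z^d$ is stored in bank $1-\beta$ for some $d$ if $\beta=0$, and for both $d$ if $\beta=1$. By Lemma \ref{face} we may assume that $E(u)=N_\beta$. For some $d$ or for both, respectively, P1 gives $v\in\R_O(u)$ satisfying $\full\wedge s_{\beta,d}$. By Lemmas \ref{step} and \ref{fill}, there is a regular $v'$ satisfying $\full\wedge s_{\beta,d}$ with $\sigma(v')|N_\beta=\sigma(u)$. So $v'$ also stores $z$ in bank $\beta$.

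Fix an address $a$. For $j\in\{-1,0,1\}$, Lemma \ref{face} gives a regular $v_j$ that satisfies $s_{\beta,d}$ and has
\[\sigma(v_j)=\sigma(v')\,|\,\big(N_\beta[a+j]\cup N_{1-\beta}[a]\big).\]
It satisfies $\mathit{near}_{\beta,j}$ and $p^\beta_{z(a+j)}$, and hence $q^{1-\beta}_{j,z(a+j)}$ by P3. The three signatures have the same restriction to $N_{1-\beta}$. By Lemma \ref{memory}, all three of these $q$-atoms hold at $v_0$. By P4, $v_0$ satisfies $p^{1-\beta}_{z^d(a)}$. As $a$ was arbitrary, $v'$ stores $z^d$ in bank $1-\beta$, which proves the claim.

Player $0$ can therefore ensure that the configuration after $t$ moves is stored by some world in bank $t\bmod2$. This is a winning strategy.

\paragraph{From a strategy to a model.}
Take a strategy tree. For each node $\nu$, put $Y_\nu=\{\nu\}\times N_{\beta(\nu)}$. Let $C$ consist of all subsets of the sets $Y_\nu\cup Y_{\nu'}$, where $\nu'$ is a child of $\nu$. Adjacent nodes use different banks, so for each $i\in N$, a set $u\in C$ has at most one element of the form $(\nu,i)$. Call it the \emph{$i$-element} of $u$.

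The worlds are the members of $C$ and one further world $*$, which has no $i$-elements. Put $\R_0(u)=C$ for every world $u$. For $i\in N$, put
\[\R_i(u)=\begin{cases}\{v\in C:x\in v\}&\text{if $u$ has an $i$-element $x$},\\ \{*\}&\text{otherwise}.\end{cases}\]
These relations are serial and satisfy (\ref{intro}). No atom holds at $*$. At $u\in C$, the valuation is as follows.
\begin{itemize}
\item The atom $c$ holds, $e_i$ holds iff $u$ has an $i$-element, and the $h_{k,r}$ obey their definitions.
\item The atom $s_{\beta,d}$ holds iff $u\subseteq Y_\nu\cup Y_{\nu'}$ for some node $\nu$ with $\beta(\nu)=\beta$ and some child $\nu'$ reached from it by move $d$. The atom $s_*$ holds iff $u\subseteq Y_\nu\cup Y_{\nu'}$ for the root $\nu$ and its child $\nu'$.
\item Suppose that the part of $u$ in bank $\beta$ is $\{\nu\}\times N_\beta[a]$. Then $p^\beta_{z_\nu(a)}$ holds. If $\nu$ has a parent $\mu$, the three atoms $q^\beta_{j,z_\mu(a+j)}$ also hold. No data atom holds except by this clause.
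\end{itemize}

We check $\theta$ at $u\in C$. Schemes M1 and M2 are immediate. Exactly the agents of $E(u)\cup\{0\}$ are consistent with $0$ at $u$, and they are jointly consistent. So $\R_O(u)$ consists of the supersets of $u$ in $C$. If $u$ has the $i$-element $x$, then $\R_{O-i}(u)$ consists of the supersets of $u\setminus\{x\}$ in $C$. Since $|E(v)|=|v|$ for all $v\in C$, the only member of $\R_O(u)$ satisfying $h_{|u|}$ is $u$. Likewise, the only member of $\R_{O-i}(u)$ satisfying $h_{|u|-1}$ is $u\setminus\{x\}$. This gives M3 and M5. It also gives M4, because control atoms pass to subsets and the data atoms of a bank depend only on the part in that bank. A set satisfying $\full$ is maximal in $C$, which gives M6.

A world satisfying $\mathit{bank}_\beta$ is a set $Y_\nu$ with $\beta(\nu)=\beta$, and the sets $Y_\nu\cup Y_{\nu'}$ for the children $\nu'$ of $\nu$ witness P1. A world satisfying $s_*\wedge\mathit{init}_\gamma$ is $\{\nu\}\times N_0[a]$, where $\nu$ is the root and $z_0(a)=\gamma$. This gives P2.

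For P3 and P4, let $u$ satisfy $s_{\beta,d}$, as witnessed by a node $\nu$ and its child $\nu'$. If the antecedent of P3 holds, then for some $a$,
\[u=(\{\nu\}\times N_\beta[a+j])\cup(\{\nu'\}\times N_{1-\beta}[a])\quad\text{and}\quad\gamma=z_\nu(a+j),\]
so $q^{1-\beta}_{j,\gamma}$ holds. If the antecedent of P4 holds, then the part of $u$ in bank $1-\beta$ is $\{\nu'\}\times N_{1-\beta}[a]$ for some $a$, and the three symbols are $z_\nu(a-1)$, $z_\nu(a)$ and $z_\nu(a+1)$. The consequent holds because $z_{\nu'}=z_\nu^d$. Scheme P5 holds by the definition of the valuation, since no $z_\nu$ has a bad symbol.

Finally, $\full\wedge s_*$ holds at $Y_\nu\cup Y_{\nu'}$ for the root $\nu$ and its child $\nu'$. Hence $\varphi_{m,y}$ holds in the model. Together with Section \ref{upper}, this proves Theorem \ref{main}. $\Box$

\subsection{Proof of Theorem \ref{cons}}

\begin{enumerate}
\item Suppose that such a function exists. Compose it with the polynomial-time reductions of Theorem \ref{main} and with an exponential-time algorithm for the target problem. Every language in 2EXPTIME is then decidable in time $2^{2^{\ell^{o(1)}}}$, and hence in time $O(2^{2^\ell})$. This contradicts the deterministic time hierarchy theorem. The last assertion follows from Theorem \ref{thcut}.

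\item The construction in Section \ref{lower} applies to any game. Take one with no bad symbols, in which $f_0=f_1$ simulates a machine that counts in binary on the circular tape, with one cell used as an end marker. The word $y$ is that cell with the head on it. Player $0$ wins, so $\varphi_{m,y}$ has an introspective model. The play passes through at least $2^{2^m-1}$ different configurations, and in any introspective model of $\varphi_{m,y}$ each of them is stored by some world. A world stores at most two configurations. So there are at least $2^{2^m-2}\geq2^{2^{m-1}}$ worlds. $\Box$
\end{enumerate}

\subsection{Proof of Theorem \ref{ext}}

For a filtering rule, read $\Box$ as $[0;N]$ and $\Box_i$ as $[0;N\setminus\{i\}]$ in Section \ref{lower}, and add to $\theta$ the conjunct
\[\full\supset\neg[N\cup\{0\}]\bot.\]
The passage from a model to a strategy uses the meaning of these operators only through Lemmas \ref{step} and \ref{fill}. At a regular world $u$, the agents of $N$ that are consistent with $0$ are those in $E(u)$, and $E(u)\cup\{0\}$ is consistent. So the filtering property gives Lemma \ref{step}. At a world $v\in C$ satisfying $\full$, the new conjunct and the filtering property show that $\Box$ ranges over the nonempty set $\R_{N\cup\{0\}}(v)$. This is what the proof of Lemma \ref{fill} needs. In the model built from a strategy, every world of $C$ is regular. Hence the operators have the same ranges on $C$ as before, and the new conjunct holds. This proves the first part.

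For cautious distributed belief, add the same conjunct, and read
\[\Box\psi\text{ as }D^\forall_{N\cup\{0\}}(c\supset\psi),\qquad\Box_i\psi\text{ as }D^\forall_{(N\setminus\{i\})\cup\{0\}}(c\supset\psi).\]
Let $u$ be regular, and let $B$ be $N$ or $N\setminus\{i\}$. The group $K=(E(u)\cap B)\cup\{0\}$ is a maximal consistent subgroup of $B\cup\{0\}$. Any other maximal consistent subgroup contains an agent of $N\setminus E(u)$, who believes $\neg c$ by M2. Therefore $D^\forall_{B\cup\{0\}}(c\supset\psi)$ holds at $u$ iff $\psi$ holds throughout $\R_K(u)$, as Lemma \ref{step} requires. At a world of $C$ satisfying $\full$, the only maximal consistent subgroup of $N\cup\{0\}$ is the whole group. The argument of the previous paragraph now applies.

For the upper bounds, each of the three operators ranges at $u$ over a set $\bigcup_{H\in\mathcal H}\R_H(u)$. The family $\mathcal H$ can be computed from the set of groups consistent at $u$, in time exponential in the number of agents. The same is true of $[G]$, with $\mathcal H=\{G\}$. In Section \ref{upper}, let $F$ always be the family of all groups, and replace T4 by the following condition: a modal subformula with argument $\psi$ lies in $\Gamma$ iff $\psi\in b(H)$ for all $H\in\mathcal H$, where $\mathcal H$ is computed from $\{K:\bot\notin b(K)\}$. Equivalence (\ref{box}) does not use T4, and it shows that this last set is the set of consistent groups. So Lemmas \ref{tree} and \ref{track} hold with the same proofs, and elimination of types runs in doubly exponential time. $\Box$

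\end{document}
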